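# An Exact Competitive Exclusion Principle for Viruses Sharing a Time-Varying Contact and Infrastructure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time mean-field SIWS model in which competing viruses use one time-varying graph of individuals and resources. The rates are constant and depend on the virus and on finitely many node types. Call a virus *dominated* if some weighted average of its competitors, geometric for infection rates and arithmetic for healing rates, is at least as strong. For viruses with distinct traits, all initially present, we prove three results. 1) A dominated virus is eradicated exponentially fast on every network with bounded weights that satisfies a joint connectivity condition. 2) Every nonempty set of undominated viruses is the exact set of survivors on some unweighted, undirected, periodic network. 3) With at least three viruses, none dominated, such a network can make the shares of the viruses at chosen individuals follow any continuous map, up to an arbitrarily small error per step. With two viruses, exactly the monotone maps can be obtained. The networks in 2) and 3) depend on the rates and may be very large.

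## 1. Introduction

When several viruses compete for the same hosts, the first question is which of them survive. In classical well-mixed models the largest reproduction number wins (Bremermann and Thieme, 1989). The same holds for two susceptible-infected-susceptible (SIS) viruses with homogeneous rates on a common static graph. There, the virus with the smaller ratio $\beta/\delta$ of infection rate to healing rate dies out, whatever the connected graph (Prakash et al., 2012; Liu et al., 2019).

Much less is known when contacts change over time. Paré et al. (2017) studied competing viruses on time-varying graphs. The susceptible-infected-water-susceptible (SIWS) model adds transmission through shared resources, and Janson et al. (2020) gave conditions for coexistence and exclusion of two viruses in its static version. Cui et al. (2022) proved convergence to an endemic equilibrium under time variation when the frozen systems are symmetric and share that equilibrium. Gracy, Wang, Paré and Uribe (2023), our starting point, combined competition, time-varying graphs and an infrastructure network. They showed that a virus that stays uniformly below threshold is eradicated if the spread is symmetric and homogeneous, or varies slowly. They left the endemic behavior open.

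Simulations indicate that mobility and the timing of contacts can change the winner (Poletto et al., 2013; Chakraborty et al., 2018), and the latter paper calls for a mean-field theory to set beside the static one. Coexistence is known to be possible when each strain has its own seasonal rates (Martcheva, 2009; Chan et al., 2009). In the present paper no virus has its own season or its own graph. We ask what replaces the comparison of the ratios $\beta/\delta$ when the common graph varies in time.

For homogeneous rates and no resources, the answer is short. Given distinct pairs $(\beta^r,\delta^r)$, virus $r$ is eradicated on every admissible time-varying network if and only if there is a probability vector $\pi$ on its competitors with
$$
\beta^r\le\prod_{\ell\ne r}(\beta^\ell)^{\pi_\ell},\qquad \delta^r\ge\sum_{\ell\ne r}\pi_\ell\,\delta^\ell . \tag{1}
$$
Section 2 extends this notion of domination to several types of individuals and resources. Under the assumptions stated there, we prove the following.

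- A dominated virus is eradicated exponentially fast, however far above threshold it is and however fast the graph changes (Theorem 1).
- Any nonempty set of undominated viruses is the set of survivors on a suitable unweighted, undirected, periodic network (Theorem 2).
- If no virus is dominated, then by choosing such a network, with all rates held fixed, one can approximate:
  1. any continuous dynamics of the shares of three or more viruses; and
  2. exactly the monotone dynamics of the shares of two viruses (Theorem 3).

**Notations:** We write $[m]=\{1,\dots,m\}$. Superscripts $r,\ell$ index viruses. For a nonnegative vector, $|y|$ is the sum of its entries. The entrywise product is $\circ$, the maximum norm is $\|\cdot\|$, and vector inequalities are entrywise. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, their sum is $\mathbf 1$, and $\Delta=\{p\in\mathbb R^m_{\ge0}:|p|=1\}$.

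## 2. Problem Formulation

Fix a finite set of *types*, consisting of at least one type of individual and any number of types of resource. The *type graph* has an arc $\sigma\to\tau$ for every ordered pair of types, including $\sigma=\tau$, unless both are resource types. There are $m\ge2$ viruses. Virus $r$ has an infection rate $\beta^r_{\tau\sigma}>0$ for each arc $\sigma\to\tau$ and a healing rate $\delta^r_\tau>0$ for each type. The extreme rates are denoted $\beta_{\min},\beta_{\max},\delta_{\min},\delta_{\max}$.

A *network* consists of $N$ nodes, each with a type, together with contact weights $a_{ij}(t)\ge0$ and constant flow rates $\alpha_{ij}\ge0$. Contact weights vanish between two resources, and flows occur only between resources of the same type. Neither depends on the virus. We write $\beta^r_{ij}$ and $\delta^r_i$ for the rates of the corresponding types. The level $z_i^r$ of virus $r$ at node $i$ obeys
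$$
\dot z_i^r=-\delta_i^rz_i^r+s_i\sum_j\beta^r_{ij}a_{ij}(t)z_j^r+\sum_j\big(\alpha_{ji}z_j^r-\alpha_{ij}z_i^r\big). \tag{2}
$$
Here $s_i=1-\sum_\ell z_i^\ell$ for an individual and $s_i=1$ for a resource. We put $z_i=(z_i^r)_r$ and $z^r=(z_i^r)_i$.

**Remark 1.** System (2) is the continuous-time model (2)–(3) of Gracy et al. (2023), specialized to a common graph and to constant rates determined by the types. Homogeneous spread corresponds to one type of individual and one type of resource.

Let $\mathcal C$ be the set of simple directed cycles of the type graph, loops included. The *trait vector* $\theta^r$ of virus $r$ has one coordinate for each cycle and one for each type:
$$
\theta^r_C=\sum_{(\sigma\to\tau)\in C}\log\beta^r_{\tau\sigma},\qquad \theta^r_\tau=-\delta^r_\tau .
$$
For homogeneous spread this gives
$$\theta^r=\big(\log\beta^r,\ \log(\beta^{wr}c^{wr}),\ -\delta^r,\ -\delta^{wr}\big),$$
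where $c^{wr}$, $\beta^{wr}$ and $\delta^{wr}$ are the rates of shedding into, infection from, and decay in a resource.

**Definition 1.** Virus $r$ is *dominated* if $\theta^r\le\sum_{\ell\neq r}\pi_\ell\theta^\ell$ for some probability vector $\pi$ on $[m]\setminus\{r\}$.

This is a linear feasibility problem in which the network does not appear. With a single type it reduces to (1). The following assumptions are in force throughout.

**Assumption 1.** The initial state is nonnegative, $|z_i(0)|\le1$ for every individual $i$, and $z^r(0)\ne0$ for every $r\in[m]$.

**Assumption 2.** The vectors $\theta^1,\dots,\theta^m$ are distinct.

**Assumption 3.** The weights $a_{ij}$ are measurable and bounded. For some $L,a_0>0$, let $\mathcal G$ be the graph of arcs $j\to i$ such that $\alpha_{ji}>0$ or $\int_t^{t+L}a_{ij}\ge a_0$ for all $t\ge0$. Then $\mathcal G$ is strongly connected, and for each $C\in\mathcal C$ it has a closed walk whose types go around $C$ one or more times.

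A network satisfying Assumption 3 is *admissible*. The last requirement says that every route of transmission is used. A network is *simple periodic* if it is admissible, $\alpha=0$, $a_{ii}=0$, and the weights $a_{ij}=a_{ji}\in\{0,1\}$ are piecewise constant with a common period.

Virus $r$ is *exponentially eradicated* if $|z^r(t)|=O(e^{-ct})$ for some $c>0$. It *persists* if $\liminf_{t\to\infty}\min_i z_i^r(t)>0$.

Along a given solution, set $k_{ij}(t)=s_i(t)a_{ij}(t)+\alpha_{ji}$ and $o_i=\sum_j\alpha_{ij}$, and let $\beta^r_{ij}=1$ between resources. Then every virus solves a linear system with the same $k_{ij}$:
$$
\dot z_i^r=-(\delta_i^r+o_i)z_i^r+\sum_jk_{ij}(t)\beta^r_{ij}z_j^r. \tag{3}
$$

**Lemma 1.** Every solution is nonnegative and bounded, with $s_i\in[0,1]$. Moreover, there are $c,t_0>0$ such that $z_i^r(t)\ge c|z^r(t)|>0$ for all $i$, $r$ and $t\ge t_0$.

*Proof:* The field (2) does not point outward where $z_i^r=0$ or $s_i=0$. The total load of the resources has bounded inflow and decays at rate at least $\delta_{\min}$, so it is bounded. Hence $\dot s_i\ge\delta_{\min}(1-s_i)-Ks_i$ for some $K$, and $s_i$ is bounded away from zero for $t\ge1$.

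Consider the transition matrix of (3) over $[t,t+L]$, with $t\ge1$. Its diagonal entries, and its entries on the arcs of $\mathcal G$, are bounded below by a positive constant. Over $[t,t+NL]$, all entries therefore lie between two positive constants. The claim follows with $t_0=1+NL$. $\square$

## 3. Exponential eradication of a virus: Dominated Case

We compare a virus with a geometric mean of its competitors. The idea is that of Kingman's (1961) log-convexity theorem for the Perron root. It also parallels the elimination of strategies dominated by mixed strategies in replicator dynamics (Akin, 1980).

**Theorem 1.** Let Assumptions 1–3 hold. If virus $r$ is dominated, with weights $\pi$, then it is exponentially eradicated. Moreover,
$$|z^r(t)|=O(e^{-\gamma t}),\qquad\text{where }\gamma=\min_\tau\Big(\delta^r_\tau-\sum_\ell\pi_\ell\delta^\ell_\tau\Big)\ge0.$$

*Proof:* Write $\bar\beta=\prod_\ell(\beta^\ell)^{\pi_\ell}$ and $\bar\delta=\sum_\ell\pi_\ell\delta^\ell$. We fix a solution and work with (3).

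*Step 1: Rescaling.* The product of $\beta^r/\bar\beta$ around any cycle of types is at most one. Let $\rho_\tau$ be the largest such product along a walk ending at $\tau$, the empty walk included. Then $\beta^r_{\tau\sigma}\rho_\sigma/\rho_\tau\le\bar\beta_{\tau\sigma}$. Dividing $z_i^r$ by $\rho_\tau$ at each node of type $\tau$ preserves both $\theta^r$ and the form of (3). We may thus assume $\beta^r_{ij}\le\bar\beta_{ij}$ for all $i,j$.

*Step 2: Comparison.* For $t\ge t_0$ let $y_i=\prod_\ell(z_i^\ell)^{\pi_\ell}$ and $v_i=z_i^r/y_i$. Logarithmic differentiation gives
$$
\dot v_i=\sum_jk_{ij}\beta^r_{ij}\frac{y_j}{y_i}(v_j-v_i)-h_iv_i, \tag{4}
$$
where
$$
h_i=\delta_i^r-\bar\delta_i+\sum_jk_{ij}\Big(\sum_\ell\pi_\ell\beta^\ell_{ij}\frac{z_j^\ell}{z_i^\ell}-\beta^r_{ij}\frac{y_j}{y_i}\Big). \tag{5}
$$
By the inequality of arithmetic and geometric means, the sum over $\ell$ is at least $\bar\beta_{ij}y_j/y_i$. Hence $h_i\ge\gamma$. With $\nu=\max_iv_i$, the comparison principle for (4) shows that $e^{\gamma t}\nu(t)$ is nonincreasing. Since $y$ is bounded, $|z^r(t)|=O(e^{-\gamma t})$. This finishes the proof if $\gamma>0$.

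*Step 3: The case $\gamma=0$.* If $\sup_{t\ge t_0}\nu(t+NL)/\nu(t)<1$, we are done. Otherwise choose times $t_n\ge t_0$ along which this ratio tends to one. Shift $t_n$ to zero and divide each $z^\ell$ by $|z^\ell(t_n)|$.

By Lemma 1, the resulting functions on $[0,NL]$ are uniformly Lipschitz and lie between two positive constants. Along a subsequence they converge uniformly, and the $k_{ij}$ converge weak-$*$ in $L^\infty$. The limits are positive solutions of a system (3), so (4) and (5) hold for them. They satisfy $\nu(NL)=\nu(0)$. On each arc of $\mathcal G$, the limit $k_{ij}$ has positive integral over every interval of length $L$.

Suppose some $h_i$ is positive on a subset of $[0,L]$ of positive measure. Then (4) gives $v_i(L)<\nu(0)$. By (4) again, this strict inequality is preserved, and it passes along each arc of $\mathcal G$ within time $L$. Thus $\nu(NL)<\nu(0)$, a contradiction. So every $h_i$ vanishes almost everywhere on $[0,L]$.

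It follows that $\delta^r=\bar\delta$, and that $\beta^r_{ij}=\bar\beta_{ij}$ on the arcs of $\mathcal G$. By Assumption 3,
$$\theta^r=\sum_\ell\pi_\ell\theta^\ell. \tag{6}$$
Equality of the two means also shows that, at almost every time in $[0,L]$ with $k_{ij}>0$, the number $\beta^\ell_{ij}z_j^\ell/z_i^\ell$ is the same for all $\ell$ in the support of $\pi$.

For $\ell,\ell'$ in this support, put $\psi_i=\log(z_i^\ell/z_i^{\ell'})$. By (3), $\dot\psi_i=\delta_i^{\ell'}-\delta_i^\ell$, so $\psi_i$ is affine on $[0,L]$. On each arc $j\to i$ of $\mathcal G$,
$$\psi_i-\psi_j=\log(\beta^\ell_{ij}/\beta^{\ell'}_{ij})$$
holds on a set of positive measure, hence on all of $[0,L]$. Comparing slopes shows that $\delta^{\ell'}_\tau-\delta^\ell_\tau$ does not depend on $\tau$. Summing along closed walks shows that $\theta^\ell_C=\theta^{\ell'}_C$ for every $C$.

By (6) and Assumption 2, the support of $\pi$ contains at least two viruses, and their healing rates differ. The one with the smallest healing rates therefore dominates $r$ by itself, with a positive value of $\gamma$. Steps 1 and 2, applied to that virus and the original solution, finish the proof. $\square$

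Unlike Theorems 2 and 3 of Gracy et al. (2023), Theorem 1 places no condition on spectral radii, symmetry or speed of variation. Their theorems, on the other hand, treat the sampled model, allow each virus its own graph, and do not need a competitor to be present.

## 4. Persistence of a virus: Undominated Case

We now prove the converse of Theorem 1. The difficulty is that an undirected contact transmits in both directions. An individual who is almost surely infected, however, can hardly be infected again, so it acts as a one-way source for any number of neighbors. We use this to send the viruses along prescribed paths.

### 4.1 Selecting viruses by the timing of contacts

For $T>0$, let $\Xi_T$ be the set of vectors $\xi$, indexed like $\theta^r$, in which each $\xi_C\ge2$ is an integer, each $\xi_\tau>0$, and $\sum_\tau\xi_\tau=T$. Consider a chain of infections that goes $\xi_C$ times around each cycle $C$ and spends time $\xi_\tau$ in each type $\tau$. Its weight for virus $r$ is $e^{\langle\theta^r,\xi\rangle}$.

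Let $\mathcal F_T\subset\mathbb R^m$ consist of the finite nonnegative combinations of the vectors $(e^{\langle\theta^r,\xi\rangle})_{r\in[m]}$ with $\xi\in\Xi_T$. Its nonzero elements have positive entries.

**Lemma 2.** If $r$ is not dominated and $\mu>0$, then for all large $T$ there is $g_r\in\mathcal F_T$ with $g_r^r=1$ and $g_r^\ell\le\mu$ for $\ell\ne r$.

*Proof:* The convex hull of $\{\theta^\ell-\theta^r:\ell\ne r\}$ is compact and misses the nonnegative orthant. Separation gives $\xi\ge0$ with $\langle\theta^\ell-\theta^r,\xi\rangle<0$ for all $\ell\ne r$. Perturb and scale $\xi$ so that its entries are positive and $\sum_\tau\xi_\tau=1$.

Round up the cycle coordinates of $T\xi$ to obtain $\xi(T)$, which lies in $\Xi_T$ for large $T$. Take $g_r^\ell=e^{\langle\theta^\ell-\theta^r,\xi(T)\rangle}$. For $\ell\ne r$ this tends to zero as $T\to\infty$. $\square$

For $y,y'\in\mathbb R^m_{\ge0}$ with $y'\ne0$, define
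$$
\Gamma(y,y')=\frac{1-e^{-|y|}}{|y|}\,y+e^{-|y|}\frac{y'}{|y'|}\in\Delta, \tag{7}
$$
where the first term is zero if $y=0$. This is the state of a healthy individual who receives the dose $y$ and then an overwhelming dose proportional to $y'$.

Fix a type of individual $\tau_0$. A *layer* has nonempty, possibly overlapping, sets $J$ of *sources* and $I$ of *targets*, all of type $\tau_0$. It also has coefficients $f_{ij},f'_{ij}\in\mathbb R^m_{\ge0}$. Its output at $i\in I$ is $\Gamma_i=\Gamma(y_i,y_i')$, where
$$
y_i=\sum_{j\in J}f_{ij}\circ z_j,\qquad y_i'=\sum_{j\in J}f'_{ij}\circ z_j. \tag{8}
$$

A *stage* is an unweighted, undirected, piecewise constant graph on a bounded time interval, with no loops or flows. Its nodes are divided into a *core* and *helpers*. At the start of the stage, $X^r$ and $Y^r$ denote the total levels of virus $r$ in the core and in the helpers, and $Y=\sum_rY^r$. A superscript $+$ marks values at its end.

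**Lemma 3.** Let $0<\kappa\le1/2$, and let $T$ satisfy $e^{-\delta_{\min}(T-1)}\le\kappa/4$. Consider a layer with all coefficients in $\mathcal F_T$ and all $f'_{ij}\ne0$. For every sufficiently small $\eta>0$ there are a stage with core $I\cup J$ and constants $K\ge1$, $\eta'>0$ such that the following hold whenever $Y\le\eta'$. Here $V=\min_{j\in J}|z_j|$ and $\Gamma_i$ are evaluated at the start of the stage.

i) $|z_i^+|\ge\min\{2V,1-\eta\}$ for all $i\in I$.

ii) If $V\ge1-\eta$, then for all $i\in I$ and $r\in[m]$,
$$(1-\kappa)\Gamma_i^r\le z_i^{r+}\le(1+\kappa)\Gamma_i^r+\kappa X^r+KY^r.$$

The same $\eta$ occurs in i) and ii). This is what allows a stage to be repeated indefinitely.

*Proof:* After $\eta$, we choose, in this order, a large $\Lambda\ge1$ and small numbers $\varepsilon$, $\omega\le\varepsilon$ and $\eta'\le\varepsilon$. Constants in $O(\cdot)$ depend only on the rates and the layer. The constant $K$ may depend on the whole stage.

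*Step 1: Construction.* Expand every $f_{ij}$ and $f'_{ij}$ as a sum of terms $c\,(e^{\langle\theta^r,\xi\rangle})_r$ with $c>0$ and $\xi\in\Xi_T$. Assign the terms of $f_{ij}$ to the first *slot* $[T,T+\omega]$. Multiply the coefficients $c$ of $f'_{ij}$ by $\Lambda$, and assign these terms to the second slot $[T+\omega,T+2\omega]$.

Fix a term. The multigraph made of $\xi_C$ copies of each cycle $C$ is connected and balanced. It therefore has an Euler circuit $\tau_0,\tau_1,\dots,\tau_P,\tau_0$. Since $\xi_C\ge2$, every type occurs among $\tau_1,\dots,\tau_P$. Choose $0=t_0<\dots<t_P=T$ with
$$\sum_{k\ge1:\ \tau_k=\tau}(t_k-t_{k-1})=\xi_\tau\quad\text{for every }\tau.$$

A *relay* consists of new helpers $v_1,\dots,v_P$ of types $\tau_1,\dots,\tau_P$. With $v_0=j$, the edge $\{v_{k-1},v_k\}$ is present during $[t_{k-1},t_{k-1}+\varepsilon]$. The edge $\{v_P,i\}$ is present during the assigned slot. Use $\lceil c/(\omega\varepsilon^P)\rceil$ relays with disjoint helpers for this term. The stage consists of all these relays on $[0,T+2\omega]$.

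A helper has at most one neighbor at a time, for a total time of at most $2\varepsilon$. The largest level $H$ reached by a helper thus satisfies $H\le\eta'+2\varepsilon\beta_{\max}\max\{1,H\}$. Hence $s_v=1-O(\varepsilon)$ at every helper.

*Step 2: Transport along a relay.* Fix $r$, and keep the coefficients of (3) given by the actual solution. Let $\zeta$ solve (3) with the initial values of $z^r$ on the core and zero on the helpers. By linearity, $0\le z^r_v-\zeta_v\le KY^r$ at every node.

During $[0,\varepsilon]$ a source satisfies $\zeta_j\ge e^{-\delta_{\max}\varepsilon}z_j^r(0)$. When $V\ge1-\eta$ we also need an upper bound that is independent of the number of relays. Let $M_j=\max_{[0,\varepsilon]}\zeta_j$. For small $\eta$ and $\varepsilon$, every neighbor $v$ of $j$ satisfies
$$\zeta_v(t)\le\beta_{\max}tM_j,\qquad |z_v(t)|\ge\beta_{\min}t/2\qquad(0\le t\le\varepsilon).$$
So the inflow of $\zeta$ at $j$ is at most $2(\beta_{\max}/\beta_{\min})^2M_j$ times the total inflow of all viruses at $j$. Since $|z_j|$ cannot exceed one, the total inflow has integral at most $\eta+\delta_{\max}\varepsilon$. Therefore $M_j\le z_j^r(0)+O(\eta+\varepsilon)M_j$, that is,
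$$M_j\le(1+O(\eta+\varepsilon))\,z_j^r(0).$$

The first contact gives $v_1$ the amount $(1-O(\varepsilon))\beta^r_{\tau_1\tau_0}\int_0^\varepsilon\zeta_j$. Each later contact involves two helpers only, and $\zeta_{v_k}=0$ when it begins. It gives $v_k$ the amount $(1+O(\varepsilon))\varepsilon\beta^r_{\tau_k\tau_{k-1}}\zeta_{v_{k-1}}(t_{k-1})$. In each case the amount then decays at rate $\delta^r_{\tau_k}$ until $t_k$. Multiplying these factors yields
$$
\beta^r_{\tau_0\tau_P}\zeta_{v_P}(T)=\chi\,\varepsilon^Pe^{\langle\theta^r,\xi\rangle}z_j^r(0). \tag{9}
$$
Here $\chi\ge1-O(\varepsilon)$ always, and $\chi\le1+O(\eta+\varepsilon)$ if $V\ge1-\eta$.

*Step 3: The force on a target.* Fix $i\in I$. During the slots let $\phi^r=\omega\sum_va_{iv}\beta^r_{iv}z_v^r$, so that
$$\dot z_i^r=-\delta_i^rz_i^r+s_i\phi^r/\omega.$$
Put $\hat y=y_i$ in the first slot and $\hat y=\Lambda y_i'$ in the second. Summing (9) over the relays gives
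$$
\phi^r\ge(1-O(\varepsilon))\,\hat y^r. \tag{10}
$$

Now let $V\ge1-\eta$. The target is isolated between times $\varepsilon$ and $T$, so
$$
|z_i(T)|\le\kappa/4,\qquad \zeta_i(T)\le\kappa X^r/2. \tag{11}
$$
Let $M'$ be the maximum of $\zeta_i$ over the two slots. Infection from $i$ adds at most $\beta_{\max}\omega M'$ to each $\zeta_{v_P}$. Its contribution to $\phi^r$ is at most $\beta_{\max}^2\omega^2M'$ times the number of relays. We write this bound as $bM'$, where $b\to0$ as $\omega\to0$.

Integrating over the slots gives $M'\le X^r+2(y_i^r+\Lambda y_i'^{\,r})+2bM'$. For small $\omega$ we obtain $M'=O(\Lambda)X^r$, and then $bM'\le\varepsilon X^r$. Thus, after enlarging $K$,
$$
\phi^r\le(1+O(\eta+\varepsilon))\,\hat y^r+\varepsilon X^r+KY^r. \tag{12}
$$
Choose $\eta'\le\varepsilon/K$.

*Step 4: The final state.* By (10), $|\phi|\ge c'\Lambda V$ in the second slot, where $c'>0$ depends only on the layer. Hence
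$$|z_i^+|\ge e^{-\delta_{\max}\omega}\big(1-e^{-c'\Lambda V}\big).$$
The right side is increasing and concave in $V$, and vanishes at zero. For large $\Lambda$ and small $\omega$ it is at least $1-\eta$ at $V=(1-\eta)/2$. This proves i).

For ii), write $\approx$ for equality up to a factor $1+O(\eta+\varepsilon)$. In the first slot, (10) and (12) give $|\phi|=|y_i|+O(\eta+\varepsilon)$. Since $|y_i|=O(1)$, it follows that
$$s_i(T+\omega t)\approx s_i(T)e^{-|y_i|t}\qquad(0\le t\le1).$$
The intake of virus $r$ in this slot is $\int_0^1(s_i\phi^r)(T+\omega t)\,dt$.

In the second slot $|\phi|\approx\Lambda|y_i'|$, and $|\phi|\ge1$. By i), the total intake there is
$$s_i(T+\omega)-s_i(T+2\omega)+O(\omega)\approx s_i(T)e^{-|y_i|}.$$
At each instant, virus $r$ receives the fraction $\phi^r/|\phi|$ of the intake. Healing during the slots costs a factor $1-O(\omega)$. Inserting (10)–(12) and enlarging $K$ again, we get
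$$
(1-O(\eta+\varepsilon))(1-\tfrac\kappa4)\Gamma_i^r\le z_i^{r+}\le(1+O(\eta+\varepsilon))\Gamma_i^r+(\tfrac\kappa2+2\varepsilon)X^r+KY^r.
$$
For small $\eta$ and $\varepsilon$, this gives ii). $\square$

The helpers are contaminated after a stage. We let them recover by using several sets in rotation.

**Lemma 4.** Consider a stage of length $T'$ in which every core node meets a helper, and let $\eta',\lambda>0$. For some $M$ there is a simple periodic network that runs this stage on every interval $[kT',(k+1)T']$, with the same core and with copy number $k\bmod M$ of the helpers. The values at the start of these intervals satisfy
$$
Y^r_{k+M}\le\lambda\,(X_k^r+Y_k^r). \tag{13}
$$
Moreover, $Y_k\le\eta'$ for all large $k$, and for all $k\ge0$ if the helpers are initially free of virus.

*Proof:* Add idle helpers so that each type occurs at least twice among them. In the interval following its use, join all pairs of nodes in a copy, except pairs of resources. This ensures Assumption 3. Then leave the copy isolated for $M-2$ intervals.

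By (3), inequality (13) holds with the factor $K'e^{-\delta_{\min}(M-2)T'}$, where $K'$ does not depend on $M$. Take $M$ large. Since $\sum_rX_k^r$ is at most the size of the core, summing over $r$ and iterating gives the last claim. $\square$

### 4.2 The possible sets of survivors

**Theorem 2.** Let $R\subseteq[m]$ be a nonempty set of undominated viruses. There is a simple periodic network on which, from every initial state satisfying Assumption 1, the viruses in $R$ persist and all others are exponentially eradicated.

*Proof:* Let $\kappa=1/(16m)$ and $\mu=1/(64m)$. Take $T$ large, and take $g_r$ for $r\in R$ from Lemma 2. Use one core individual for each $r\in R$, serving as both source and target. Set $f_{rj}=0$ and $f'_{rj}=g_r$ for all $j$. With $X=(X^\ell)_\ell$, the output at target $r$ is
$$\Gamma_r=\frac{g_r\circ X}{|g_r\circ X|},\qquad\text{where } X^r\le|g_r\circ X|\le X^r+\tfrac1{64}.$$
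Apply Lemma 3, and then Lemma 4 with $\lambda=1/(16mK)$.

For large $k$ we have $Y_k\le\eta'$, and all levels are positive by Lemma 1. By Lemma 3 i), eventually $V_k\ge1-\eta$. From then on, Lemma 3 ii) gives, for $r\in R$,
$$X_{k+1}^r\ge\frac{X_k^r}{2X_k^r+1/32}\ge\min\{2X_k^r,\tfrac14\}.$$
So eventually $X_k^r\ge1/4$ for all $r\in R$. By Lemma 1, these viruses persist.

For $\ell\notin R$ we then have $\Gamma_r^\ell\le4\mu X^\ell$ at every target. Hence
$$X_{k+1}^\ell\le m(8\mu+\kappa)X_k^\ell+mKY_k^\ell\le\tfrac14X_k^\ell+mKY_k^\ell.$$
By (13), the quantity $E_k=X_k^\ell+4mKY_k^\ell$ satisfies $E_{k+1}\le\frac14(E_k+E_{k+1-M})$. It therefore decays geometrically. By Lemma 1, so does $|z^\ell(kT')|$. Growth between sampling times is bounded by a constant factor, so virus $\ell$ is exponentially eradicated. $\square$

Together, Theorems 1 and 2 give the exclusion principle.

**Corollary 1.** Under Assumptions 1 and 2, the following are equivalent:

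i) virus $r$ is dominated;

ii) virus $r$ is exponentially eradicated on every admissible network;

iii) $z^r(t)\to0$ on every simple periodic network.

If they fail, then $r$ is the sole survivor on some simple periodic network.

## 5. Endemic behavior of undominated viruses

Theorem 2 says which viruses can survive together. We next ask how they can behave. The first step is to determine which maps can be built from (7).

Fix $d\ge1$ and write $p=(p_1,\dots,p_d)\in\Delta^d$. Let $\mathcal R$ be the smallest set of maps $\Delta^d\to\Delta$ with two properties:

- It contains the projections $p\mapsto p_i$ and the constants $e_1,\dots,e_m$.
- It contains $\Gamma(y,y')$ whenever $y$ and $y'$ are finite sums of terms $f\circ q$, with $f\in\mathbb R^m_{\ge0}$ and $q\in\mathcal R$, and $y'$ is nowhere zero.

For $m=2$, a map into $\Delta$ or $\Delta^d$ is *monotone* if each output share of virus 1 is nondecreasing in $p_1^1,\dots,p_d^1$.

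**Lemma 5.** If $m\ge3$, every continuous $F:\Delta^d\to\Delta$ is a uniform limit of elements of $\mathcal R$. If $m=2$, this holds for every continuous monotone $F$.

*Proof:* Let $\mathcal P_r$ be the uniform closure of the convex cone generated by $\{q^r:q\in\mathcal R\}$. It suffices to show that $F^r\in\mathcal P_r$ for each $r$. Indeed, $F$ is then uniformly approximated by sums $y'$ as above, and hence by $\Gamma(0,y')$.

Let $\mathcal D_r$ be the closure of $\mathcal P_r+\mathbb R$, a closed convex cone. For $a\ne b$ and $u\ge0$,
$$\Gamma(ue_a,e_b)=(1-e^{-u})e_a+e^{-u}e_b.$$
Adding a constant to $u$ only rescales $e^{-u}$. Passing to limits, we obtain
$$
u\in\mathcal D_a\ \Longrightarrow\ e^{-u}\in\mathcal P_b\qquad(a\ne b). \tag{14}
$$
Since $(e^{-tu}-1)/t\to-u$ uniformly as $t\downarrow0$, we have $-\mathcal D_a\subseteq\mathcal D_b$. By symmetry, $\mathcal D_b=-\mathcal D_a$.

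*Case $m\ge3$.* For distinct $a,b,c$ we get $\mathcal D_b=-\mathcal D_a=\mathcal D_c=-\mathcal D_b$. So all the cones $\mathcal D_r$ equal one linear space $\mathcal D$. It contains the linear functions of $p$ and, by (14), their exponentials. These exponentials span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, $\mathcal D$ contains all continuous functions. Applying (14) to $u=-\log(F^r+t)$ and letting $t\downarrow0$ gives $F^r\in\mathcal P_r$.

*Case $m=2$.* By (14) and $\mathcal D_2=-\mathcal D_1$, if $u\in\mathcal D_a$ then $e^u\in\mathcal P_a$ and $-e^{-u}\in\mathcal D_a$. For positive $v\in\mathcal D_a$, it follows that
$$\log v=\int_0^\infty\frac{e^{-t}-e^{-tv}}{t}\,dt\in\mathcal D_a.$$
Thus, for $u,v\in\mathcal D_a$, the function $\max\{u,v\}=\lim_{t\to\infty}t^{-1}\log(e^{tu}+e^{tv})$ lies in $\mathcal D_a$. This holds for $a=1,2$, so $\mathcal D_1$ is closed under maxima and minima.

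A closed lattice of continuous functions on a compact space contains every continuous function that it interpolates at each pair of points (Stone, 1948). A nondecreasing function is interpolated at any two points by some $c+c'p_i^1$ with $c'\ge0$. Hence $\mathcal D_1$ contains all continuous nondecreasing functions, and $\mathcal D_2$ all continuous nonincreasing ones. So $\log(F^r+t)\in\mathcal D_r$, and $F^r+t\in\mathcal P_r$ for every $t>0$. Let $t\downarrow0$. $\square$

**Theorem 3.** Suppose no virus is dominated. Let $F:\Delta^d\to\Delta^d$ be continuous, and also monotone if $m=2$. For each $\epsilon\in(0,1/m)$ there are $T_*>0$ and a simple periodic network, with period a multiple of $T_*$, for which the shares $p_i(k)=z_i(kT_*)/|z_i(kT_*)|$ at individuals $1,\dots,d$ satisfy
$$
\min_{i\in[d]}|z_i(kT_*)|\ge1-\epsilon,\qquad \|p(k+1)-F(p(k))\|\le\epsilon \tag{15}
$$
in the following two senses.

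i) From every initial state satisfying Assumption 1, all viruses persist and (15) holds for all large $k$.

ii) If $z_1(0),\dots,z_d(0)\in\Delta$ have all entries at least $\epsilon$, and the other nodes are free of virus, then (15) holds for all $k\ge0$.

For $m=2$, monotonicity of $F$ is necessary for ii) to be achievable for every $\epsilon$.

*Proof:* We first approximate $F$ by layers, then supply the constants $e_r$, and finally realize the layers by contacts.

*Step 1.* Approximate each component of $F$ by Lemma 5, and arrange the finitely many operations into layers. A value $q$ that is needed later is passed on as $\Gamma(0,q)=q$. We obtain layers $\Psi_2,\dots,\Psi_n$, with $n\ge2$, which take $(p,e_1,\dots,e_m)$ to within $\epsilon/4$ of $F(p)$.

Add a small positive number to every entry of every $f'_{ij}$, keeping the error below $\epsilon/2$. These layers are now uniformly continuous on inputs with $1/2\le|z_j|\le1$. By (7), there is $c>0$ such that each of them satisfies
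$$
\Gamma_i^r\ge c\sum_{j\in J}z_j^r. \tag{16}
$$
We choose $c$ so that (16) survives small changes of the coefficients. Put $c_1=\min\{\epsilon,\frac14(c/2)^{n-1}\}$.

*Step 2.* Let $X=\sum_{j\le d}z_j$. Define a first layer $\Psi_1$ with $d+m$ targets by $y=0$ and
$$y_i'=z_i+\mu X\quad(i\in[d]),\qquad y'_{d+r}=(e_r+\mu\mathbf 1)\circ X\quad(r\in[m]).$$
It satisfies
$$
\Gamma^r_{d+r}\ge\frac{X^r}{X^r+\mu d}. \tag{17}
$$
On $Q=\{p\in\Delta^d:\sum_jp_j^r\ge c_1/2\text{ for all }r\}$, the output $\Psi_1(p)$ tends uniformly to $(p,e_1,\dots,e_m)$ as $\mu\downarrow0$. Fix $\mu\le c_1/(4d)$ so small that $\Psi_1,\dots,\Psi_n$, applied in turn, are within $3\epsilon/4$ of $F$ on $Q$.

*Step 3.* Choose $\kappa\le\epsilon$ small. By Lemma 2, for large $T$ each coefficient $f$ is as close as we wish to $\sum_rf^rg_r\in\mathcal F_T$. Make this replacement so accurately that each layer changes by at most $\kappa$, (16) holds, and (17) holds with a factor $1/2$.

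Apply Lemma 3 to each layer, with a common $\eta\le\kappa$ and a common $\eta'$ such that $K\eta'\le\kappa$. Run the resulting stages one after another. The targets of each layer are the sources of the next. They are new individuals, except that the targets of the last layer are $1,\dots,d$. This is one stage, of some length $T_*$, with core $[d]$. The relays of each layer are isolated until their turn, so $Y\le\eta'$ at the start suffices for every layer. Repeat the stage by Lemma 4.

As in Theorem 2, eventually $Y_k\le\eta'$ and $\min_{i\le d}|z_i(kT_*)|\ge1-\eta$. Lemma 3 i) passes this bound from layer to layer, so Lemma 3 ii) applies to all of them. With (16) and (17), it gives
$$X_{k+1}^r\ge\frac{c_1X_k^r}{X_k^r+\mu d}\ge\min\{2X_k^r,c_1/2\}.$$
Thus all viruses persist, and eventually $p(k)\in Q$.

Each layer is reproduced with error $O(\kappa)$, and passing from levels to shares costs $O(\kappa)$. The constants depend only on the layers of Steps 1 and 2. By uniform continuity, (15) follows if $\kappa$ was chosen small enough. This proves i). For the initial states in ii), all the bounds just used hold from $k=0$ onward.

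*Necessity for $m=2$.* System (2) is cooperative in the variables $(z^1,-z^2)$, as is well known for the static bivirus model (Ye et al., 2022). So its flow preserves the corresponding order. Take interior points $p,\tilde p$ with $p_j^1\le\tilde p_j^1$ for all $j$. Then ii) gives $F_i^1(p)\le F_i^1(\tilde p)+4\epsilon$ for every small $\epsilon$. By continuity, $F$ is monotone. $\square$

Theorem 3 is in the spirit of Smale's (1976) result that competition is compatible with arbitrary dynamics. Smale chooses the interaction functions freely. Here the equations and all rates are given, and we choose only the nodes and the times at which they meet. In particular, one periodic network can support every order of succession of the viruses.

**Corollary 2.** Let $m\ge3$, let no virus be dominated, and let $0<\epsilon\le1/(4m)$. There are a simple periodic network and $T_*>0$ with the following property. For every sequence $r_1,r_2,\ldots\in[m]$, some initial state gives $z_1^{r_k}(kT_*)\ge1-2\epsilon$ for all $k\ge1$.

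*Proof:* Take $d=2$ and disjoint nondegenerate closed intervals $I_1,\dots,I_m\subset[1/4,3/4]$. Choose a continuous $F$ depending only on $u=p_2^1$, such that $F_1=e_r$ on $I_r$ and $F_2^1$ equals $0$ and $1$ at the two ends of each $I_r$. Apply Theorem 3 ii), with $u_0\in[1/4,3/4]$, the other entries of $p_2(0)$ equal, and $p_1(0)=\mathbf 1/m$.

Each $u_k=p_2^1(k)$ is continuous in $u_0$. Suppose the image of a compact interval under $u_k$ contains $[1/4,3/4]$. Then some compact subinterval has image exactly $I_{r_{k+1}}$. By (15), the image of this subinterval under $u_{k+1}$ again contains $[1/4,3/4]$.

Induction gives nested compact intervals. At a common point, $u_k\in I_{r_{k+1}}$ for all $k\ge0$. Then (15) gives $z_1^{r_k}(kT_*)\ge(1-\epsilon)^2$ for all $k\ge1$. $\square$

## 6. Examples

**Example for Theorem 1:** Take one type and three viruses with $(\beta,\delta)=(1,1)$, $(2,3)$ and $(4,4)$. Virus 2 satisfies (1) with equal weights. So $|z^2(t)|=O(e^{-t/2})$ on every admissible network. Against either competitor alone, virus 2 is undominated and is the sole survivor on some network. Pairwise comparisons of rates therefore miss some exclusions.

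**Example for Corollary 1:** Add one type of resource to the previous example. Give the viruses equal shedding and uptake rates, and decay rates $1$, $x$ and $3$ in the resource. Weights $(1-t,t)$ on viruses 1 and 3 dominate virus 2 exactly when $1/2\le t\le2/3$ and $x\ge1+2t$. Hence a suitable contact and infrastructure network can rescue virus 2 if and only if $x<2$.

**Example for Theorems 2 and 3:** Take one type, and give virus $r$ the infection rate $r^2$ and the healing rate $r$. For $\xi=(r,2)$, the quantity $\langle\theta^\ell,\xi\rangle=2r\log\ell-2\ell$ has its unique maximum at $\ell=r$. So no virus is dominated, and all $2^m-1$ nonempty sets of survivors occur. In particular, virus 1 can eliminate all the others. Yet its reproduction number is $m$ times smaller than that of virus $m$, both on every nonempty snapshot and on the time-averaged graph. For $m\ge3$, the same viruses take over in any prescribed order on the network of Corollary 2.

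## 7. Conclusion

For viruses with constant rates on a common time-varying graph, a convex hull test replaces the comparison of reproduction numbers. Dominated viruses die out on every admissible network. Any nonempty set of the others can survive on an unweighted, undirected, periodic one. When no virus is dominated, the timing of contacts can approximate arbitrary dynamics of the shares of three or more viruses, and arbitrary monotone dynamics of two.

The constructions use many nodes and large momentary degrees, and they concern the continuous-time mean-field model. Stronger exclusion criteria may hold if the size, the degree or the speed of variation of the network is bounded. Finding those criteria, and their counterpart for the underlying stochastic process, is left open.
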